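# On the Price of Monotonicity in Directly Mapping Relational Databases to RDF

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct mapping of Sequeda, Arenas and Miranker is monotone, information preserving and query preserving. It translates a table with $n$ tuples into $O(n)$ triples and creates one identifier per tuple. We ask how many of these identifiers can be avoided, when database values are literals and SPARQL compares terms only by equality. We prove that, on a two-column table, a monotone and query preserving mapping that saves $s$ identifiers needs $ns/4$ triples in the worst case. This is tight up to a constant factor.

In particular, with at most $\varepsilon n$ new terms, for fixed $0<\varepsilon<1$, the optimal size is $\Theta(n^2)$. Without monotonicity it is linear. If we keep monotonicity and require only information preservation, it lies between $\Omega(n^{4/3})$ and $O(n^{3/2}\log^9 n)$. The last two bounds rest on a combinatorial theorem: up to a polylogarithmic factor, $n^{3/2}$ bits are necessary and sufficient to encode permutations injectively so that inserting an entry never clears a bit.

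**Keywords:** Direct Mapping, RDF, SPARQL, Monotonicity, Lower Bounds, Monotone Encodings

## 1. Introduction

This paper concerns the resources needed to translate a relational database into RDF. Sequeda, Arenas and Miranker [17] defined a direct mapping $\mathcal{DM}$, closely related to the W3C standard [5], and proved it monotone, information preserving and query preserving. They also found a price for monotonicity: it excludes semantics preservation.

We show that monotonicity has a second, quantitative price. Outside many-to-many tables, $\mathcal{DM}$ gives each tuple its own IRI or blank node. A non-monotone mapping need not do so. It can number the tuples and address each one by a subject–predicate pair, using $O(\sqrt n)$ IRIs in all. But an insertion changes the numbering, and a monotone mapping may not retract triples.

Our first lower bound shows that this difficulty cannot be avoided. Every identifier saved by a monotone, query preserving mapping costs a linear number of triples. Hence, on a two-column table, $\mathcal{DM}$ creates the least possible number of terms among such mappings of linear size, up to an *additive* constant.

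We then ask what happens if the database only has to be recoverable. The size is still polynomially more than linear, but it is polynomially less than quadratic. Thus the two fundamental properties of [17] have different costs. The following table summarizes the results for mappings that create at most $\varepsilon n$ terms for large $n$, where $0<\varepsilon<1$ is fixed.

| Required properties | Triples needed | Triples sufficient |
|---|---|---|
| information and query preserving | $\Omega(n)$ | $O(n)$ |
| monotone, information preserving | $\Omega(n^{4/3})$ | $O(n^{3/2}\log^9 n)$ |
| monotone, query preserving | $\Omega(n^2)$ | $O(n^2)$ |

The upper bounds hold for every fixed schema, with null values allowed. The lower bounds hold for one table with a key and one other attribute. They assume that values are literals from an infinite domain, and the quadratic bound uses the SPARQL fragment of [17]. They assume nothing about how the mapping is specified or computed. We do not close the gap in the middle row, although we show that $3/2$ is the right exponent when each value occurs in a bounded number of triples.

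## 2. Preliminaries

We follow the setting of [17]. Logarithms are in base 2.

### 2.1 Relational databases

Values come from a countably infinite, effectively enumerated domain $\mathbf D$. An instance $I$ of a schema $\mathbf R$ assigns to each relation name $R$ a finite set $R^I$ of tuples over $\mathbf D\cup\{\mathtt{NULL}\}$. Given a set $\Sigma$ of primary and foreign keys, $I$ is *legal* if it satisfies $\Sigma$. We fix a computable linear order on $\mathbf D\cup\{\mathtt{NULL}\}$ and order tuples lexicographically.

Our running example, the *student schema*, has a single table $\mathtt{STUDENT}(\mathtt{SID},\mathtt{NAME})$ with primary key $\mathtt{SID}$.

### 2.2 RDF and SPARQL

A *term* is an IRI, a blank node or a literal. An RDF graph is a finite set of triples of terms, in which predicates are IRIs and literals occur only as objects. As in $\mathcal{DM}$, **the values in $\mathbf D$ are literals**.

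By SPARQL we mean the fragment of [17], under set semantics. It has AND, OPT, UNION, MINUS, nested SELECT with AS, and filters built from $=$ and $\mathrm{bound}$. We use two facts, both immediate by induction on the query. Every term in an answer occurs in the graph. If two literals that the query does not mention are exchanged in the graph, then they are exchanged in the answers.

### 2.3 Words and permutations

Binary words are ordered by the subsequence relation. Permutations are ordered by pattern containment: an *occurrence* of $\pi$ in $\pi'$ is a subsequence of $\pi'$ whose entries have the same relative order as those of $\pi$.

For a word $w$ of length $k$, let $\beta(w)$ be obtained from $1,2,\dots,2k$ by exchanging $2i-1$ and $2i$ whenever $w_i=1$. The map $\beta$ is injective and order preserving.

## 3. Direct Mappings: Properties and Costs

A *direct mapping* $\mathcal M$ is any function that assigns an RDF graph to each triple $(\mathbf R,\Sigma,I)$. We write $\mathcal M(I)$ when $\mathbf R$ and $\Sigma$ are clear. We recall three properties from [17].

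**Information preservation:** One computable function recovers every legal $I$ from $\mathcal M(\mathbf R,\Sigma,I)$.

**Query preservation:** For all $\mathbf R$, $\Sigma$ and every relational algebra query $Q$, there is a SPARQL query $Q^\star$ whose answer on $\mathcal M(I)$ equals that of $Q$ on $I$, for every legal $I$. Null values correspond to unbound variables.

**Monotonicity:** If $I_1\subseteq I_2$, then $\mathcal M(I_1)\subseteq\mathcal M(I_2)$.

To these we add two measures of cost.

**Definition 1 (Costs).** A term of $\mathcal M(I)$ is *new* if it is not a value occurring in $I$. For fixed $\mathbf R$ and $\Sigma$, let $\tau(n)$ be the supremum of the number of triples of $\mathcal M(I)$ over legal instances with at most $n$ tuples. Let $\nu(n)$ be the corresponding supremum of the number of new terms.

On the student schema, $\mathcal{DM}$ has $\tau(n)=3n+O(1)$ and $\nu(n)=n+O(1)$. We therefore regard $n-\nu(n)$ as the number of identifiers that a mapping saves. Unless stated otherwise, constants in asymptotic notation may depend on the schema and on $\varepsilon$.

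## 4. The Direct Mapping $\mathcal{RM}$

We first show how identifiers can be saved. All our mappings represent $\mathtt{NULL}$ by an IRI $\mathtt{nil}$, which they treat as one more value. They also output one triple of IRIs that encodes $(\mathbf R,\Sigma)$. IRIs written with different names or subscripts are distinct.

### 4.1 Storing numbers

Fix a computable injection $i\mapsto(x_i,y_i)$ from positive integers to pairs of positive integers with $x_i,y_i\le\lceil\sqrt i\rceil$. A *register* is a pair $(e,z)$ of an IRI $e$ and a term $z$. To *write* $i$ into it is to output the triples
$$(u_{x_i},\ p_{e,y_i},\ z)\qquad\text{and}\qquad(p_{e,y_i},\ e,\ u_{y_i}).$$
For each $e$, numbers up to $n$ require $O(\sqrt n)$ auxiliary IRIs, however many terms $z$ are used.

The *rank* of a tuple is its position in its sorted table. Write the rank of each $t\in R^I$ into the register $(e_{R,A},t.A)$, for every attribute $A$. The tuples can then be reassembled by a join, which gives the following.

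**Proposition 1.** *There is an information preserving and query preserving direct mapping with $\tau(n)=O(n)$ and $\nu(n)=O(\sqrt n)$ on every schema.*

### 4.2 Translating an instance monotonically

Insertions can only increase ranks, so the *rank mapping* $\mathcal{RM}_\varepsilon$ stores them in unary. Let $k$ be the largest arity in $\mathbf R$, and let $d=\lceil k/\varepsilon\rceil$.

For each relation $R$, attribute $A$ and value $v$, list the ranks of the tuples $t\in R^I$ with $t.A=v$ in *decreasing* order, $r_1>r_2>\cdots$. For each index $j=cd+j'$ of this list, with $c\ge0$ and $1\le j'\le d$, write all of $1,\dots,r_j$ into the register $(e_{R,A,j'},z_c)$. Here $z_0=v$. For $c\ge1$, the term $z_c$ is an IRI $h_{R,A,v,c}$, and we also output $(z_c,\mathtt{val},v)$.

**Example 1.** For the tuples (1, John), (2, Peter) and (3, John), the list of John is $3,1$ and the list of Peter is $2$. Inserting (0, Peter) changes these lists to $4,2$ and $3,1$. Every old tuple has a different rank, but no register loses a number.

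**Theorem 1.** *For every $\varepsilon>0$, the mapping $\mathcal{RM}_\varepsilon$ is monotone, information preserving and query preserving. On every schema it has $\tau(n)=O(n^2)$ and $\nu(n)\le\varepsilon n+O(\sqrt n)$.*

## 5. Optimality of $\mathcal{DM}$ and $\mathcal{RM}$

Unary notation looks wasteful. Could a better encoding save identifiers and keep the graph small? The next theorem shows that it cannot.

**Theorem 2.** *On the student schema, every monotone and query preserving direct mapping satisfies, for all $n\ge 1$,*
$$\tau(n)\ \ge\ \tfrac14\,n\,(n-\nu(n)).$$

We outline the argument here. All complete proofs are in the Appendix. Call $(x,p)$ a label of a value $v$ if $(x,p,v)$ is in the graph. SPARQL cannot distinguish two values with the same labels. So when two tuples that look alike are put in one instance, one of them must acquire another label. Since terms are scarce, many tuples acquire the same label next to the same companion. We keep that companion and repeat. After $s$ rounds, every remaining tuple carries $s$ labels, and monotonicity prevents their removal.

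**Corollary 1.** *On the student schema, a monotone and query preserving direct mapping with $\tau(n)\le Cn$ has $\nu(n)\ge n-4C$.*

Theorem 2 also shows that the size of $\mathcal{RM}_\varepsilon$ is optimal for $\varepsilon<1$. Smaller savings can be matched as well.

**Proposition 2.** *For every $s\ge1$ there is a monotone, information preserving and query preserving direct mapping that, on the student schema and for $n\ge s$, has $\tau(n)=O(ns)$ and $\nu(n)\le n-s+O(\sqrt s)$. The constants are absolute.*

## 6. Information Preservation of Monotone Direct Mappings

An arbitrary decoder can sort the values, so it does not need labels to tell them apart. It is enough to list the values and to store a permutation that says how they form tuples. Inserting a tuple inserts entries into this permutation. We first determine the cost of storing such a permutation, and then return to mappings.

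### 6.1 Monotone codes for words and permutations

A *monotone code* for a family of words or permutations is an injective map $C$ into the subsets of a finite set, such that $C(u)\subseteq C(w)$ whenever $w$ contains $u$. The size of the finite set is the *length* of the code.

A simple code reserves an area of memory for each length and fills the areas of all smaller lengths. For permutations of length at most $N$, this takes $O(N^2\log N)$ bits. The optimal exponent is smaller.

**Theorem 3.**

*(a) Let $C$ map the binary words of length at most $q$ to finite sets. If $C$ is order preserving and injective on each length, then $\left|\bigcup_w C(w)\right|\ge q^{3/2}/32$.*

*(b) The permutations of length at most $N$ have a monotone code of length $O(N^{3/2}\log^9N)$.*

Through the map $\beta$, both bounds apply to both families, up to constant factors.

For (a), we show that each bit of a code is informative about a random word for only about $\sqrt q$ different lengths. For (b), we construct numerical statistics that increase slowly under insertions, and we store rounded values of them in unary. Up to logarithmic factors, $h$ statistics rounded to multiples of $h/\sqrt N$ remove $h$ bits of uncertainty. Their cost is about $N^{3/2}$, whatever $h$ is.

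### 6.2 A mapping of subquadratic size

**Theorem 4.** *There is a monotone and information preserving direct mapping with $\tau(n)=O(n^{3/2}\log^9n)$ and $\nu(n)=O(\sqrt n\log^3n)$ on every schema. Each value occurs in at most one triple per relation.*

This mapping and its decoder are computable. We do not claim that they are efficient.

### 6.3 A superlinear lower bound

Theorem 3(a) does not apply directly to an arbitrary mapping, which may inspect the values and attach information to them. We use Ramsey's theorem to remove the first ability. We then build an instance in rounds. Each round either forces one more label on the tuples inserted later, or forces the mapping to pay for a monotone code.

**Theorem 5.** *On the student schema, every monotone and information preserving direct mapping satisfies, whenever $\nu(n)<n$,*
$$\tau(n)\ \ge\ 2^{-9}\,n^{1/3}\,(n-\nu(n)).$$
*If, moreover, every value of every legal $I$ occurs in at most $d\ge1$ triples of $\mathcal M(I)$, then $\tau(n)\ge 2^{-13}(n-\nu(n))^{3/2}/\sqrt d$.*

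Besides monotonicity, the proof uses only that different legal instances have different graphs. The theorem therefore also applies to query preservation with respect to any extension of SPARQL, including order comparisons and string functions.

## 7. Concluding remarks

We have determined, up to a constant factor, the cost of saving identifiers in a monotone and query preserving direct mapping. In the worst case, linear size forces the use of one identifier per tuple, as in $\mathcal{DM}$. With only $\varepsilon n$ new terms, monotonicity also separates information preservation from query preservation by a polynomial factor.

**Related Work:** The framework and the mapping $\mathcal{DM}$ are from [17]. Calvanese et al. [7] extend the direct mapping to capture functional dependencies. Groz et al. [13] compare the information capacity of schemas under generic transformations, including ones that create identifiers. We know of no earlier trade-off between identifiers and triples.

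The closest quantitative work is on monotone encodings of *sets*, by Moran, Naor and Segev [15] and by Alon and Hod [2]. For sets, monotonicity costs only a constant factor over the counting bound [2]. Theorem 3 shows that for words and permutations it costs a factor of about $\sqrt N$. Filling obsolete areas is a familiar device for write-once memories [16].

Several of our tools are borrowed. Lemma 2 is a weak form of the shadow theorems of Danh and Daykin [10] and Ahlswede and Cai [1]. Lemma 3 is locally consistent parsing [14], based on the coloring of Cole and Vishkin [8], with symbol counts as in Cormode and Muthukrishnan [9]. Representing a permutation by its merge words is standard [6], as are sketches with random signs [3]. Using Ramsey's theorem to make a storage scheme depend only on order goes back to Yao [18].

**Future Work:** The main open problem is the exponent, between $4/3$ and $3/2$, for information preservation. The proof of Theorem 5 may need enormous values, whereas that of Theorem 2 needs values of only $O(n\log n)$ bits, so an effective version of Theorem 5 would be useful. Our lower bounds do not cover values used as subjects, or monotonicity up to a renaming of blank nodes.

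## Appendix A. Proofs

### A.1 Proofs of Proposition 1, Theorem 1 and Proposition 2

We view a graph as a ternary relation $T$, with quantifiers ranging over its terms.

**Lemma 1.** *Suppose that $\mathcal M$ outputs the triple encoding $(\mathbf R,\Sigma)$. Suppose also that from $\mathbf R$, $\Sigma$ and $R\in\mathbf R$ one can compute a first-order formula with IRI constants that defines $R^I$ in $\mathcal M(I)$ for all legal $I$, with $\mathtt{nil}$ in place of $\mathtt{NULL}$. Then $\mathcal M$ is information preserving and query preserving.*

*Proof.* The decoder reads the schema and evaluates the formulas.

Each formula is equivalent to a SPARQL pattern (cf. [4]). Indeed, the set of terms is a union of three projections of $T$, and conjunction, negation, equality and existential quantification are expressed by AND, MINUS, FILTER and SELECT.

For every set $Z$ of attributes, keep the answers in which exactly the attributes in $Z$ equal $\mathtt{nil}$, and project $Z$ away. The union of these patterns translates the query $R$. The induction in the proof of [17, Theorem 2] extends translations of the relation names to all relational algebra queries. It needs only that the graph is nonempty. ∎

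The content of a register is defined by
$$\mathrm{In}_e(z,x,y)\ :=\ \exists p\,\big(T(x,p,z)\wedge T(p,e,y)\big).$$
So there is also a formula $\mathrm{Same}_{e,e'}(z,z')$ saying that the registers $(e,z)$ and $(e',z')$ have the same nonempty content.

*Proof of Proposition 1.* The formula $\exists x,y\bigwedge_A\mathrm{In}_{e_{R,A}}(v_A,x,y)$ defines $R^I$. The costs follow from Section 4.1. ∎

*Proof of Theorem 1.* An insertion decreases no rank and removes no tuple from a list. Hence it does not decrease the $j$-th largest entry of any list, and the mapping is monotone.

The lists have at most $kn$ entries in total, and each entry produces $O(n)$ triples. A list of length $m$ uses at most $m/d$ IRIs $h_{R,A,v,c}$, for a total of at most $kn/d\le\varepsilon n$. There are $O(\sqrt n)$ other IRIs.

A register $(e,z)$ in use belongs to the value $v$ exactly when
$$T(z,\mathtt{val},v)\ \vee\ \big(z=v\wedge\neg\exists w\,T(z,\mathtt{val},w)\big).$$
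A tuple $(v_A)_A$ is in $R^I$ exactly when one can choose, for each $A$, a register $(e_{R,A,j_A},z_A)$ belonging to $v_A$, so that all the chosen registers have the same nonempty content. Since $j_A\le d$, this condition is first-order, and Lemma 1 applies. ∎

*Proof of Proposition 2.* On other schemas use $\mathcal{RM}_1$. On the student schema, consider each tuple $(a,b)$, and let $r$ be the position of $b$ among the distinct values of the second column. Write $1,\dots,\min(r,s+1)$ into $(e,a)$ and into $(e',b)$. If $r>s$, also output $(h_b,\mathtt{sid},a)$ and $(h_b,\mathtt{name},b)$.

Insertions do not decrease $r$, so the mapping is monotone. It has $O(ns)$ triples, at most $n-s$ IRIs $h_b$, and $O(\sqrt s)$ other IRIs. In a legal instance each $a$ lies in only one tuple, so the table is defined by
$$\exists z\,\big(T(z,\mathtt{sid},a)\wedge T(z,\mathtt{name},b)\big)\ \vee\ \big(\mathrm{Same}_{e,e'}(a,b)\wedge\neg\exists z\,T(z,\mathtt{name},b)\big).$$
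Lemma 1 applies. ∎

### A.2 Proof of Theorem 2

Assume $\nu(n)<n$, and put $s=\lceil(n-\nu(n))/2\rceil$. Then
$$\nu(n)\le n-s\qquad\text{and}\qquad n-s+1\ge n/2.\tag{1}$$

Let $Q^\star$ translate the query $\mathtt{STUDENT}$. Take a set $U$ of $n(4n^2)^s$ tuples whose values are non-null, pairwise distinct and not mentioned in $Q^\star$. Every subset of $U$ is legal. For $t\in I\subseteq U$, define the set of *labels*
$$L(I,t)=\{(x,p):(x,p,t.\mathtt{NAME})\in\mathcal M(I)\}.$$
This set grows with $I$. It is nonempty because $Q^\star$ returns $t$.

Distinct tuples $t,t'\in I$ have distinct label sets. Otherwise, since literals occur only as objects, exchanging $t.\mathtt{NAME}$ and $t'.\mathtt{NAME}$ would leave $\mathcal M(I)$ unchanged. Then $Q^\star$ would return $(t.\mathtt{SID},t'.\mathtt{NAME})$, which is not in $I$.

**Claim.** *Let $S\subseteq U$ with $|S|\le s-1$, and let $U'\subseteq U\setminus S$. Assign to each $t\in U'$ a label from $L(S\cup\{t\},t)$. Then at least $|U'|/n^2$ tuples receive the same label.*

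The terms in labels are not literals, so they are new. Suppose that the assigned labels mention $n-s+1$ distinct terms. Choose at most $n-s+1$ tuples whose labels mention them all, and add these tuples to $S$. The resulting instance has at most $n$ tuples, and by monotonicity its graph contains all these terms. This contradicts (1). Hence at most $n^2$ different labels are assigned, which proves the claim.

For $j=1,\dots,s$ we construct a set $S_j$ of $j-1$ tuples, a set $X_j$ of $j$ labels, and a set $U_j\subseteq U\setminus S_j$, such that
$$|U_j|\ge n(4n^2)^{s-j}\qquad\text{and}\qquad X_j\subseteq L(S_j\cup\{t\},t)\ \text{ for all }t\in U_j.$$
For $j=1$, apply the claim with $S=\emptyset$ and $U'=U$.

Let $j<s$. For distinct $t,t'\in U_j$, their label sets in $S_j\cup\{t,t'\}$ both contain $X_j$ and are different. So at least one of the two tuples has a label outside $X_j$. By averaging, there is a $t'$ such that at least $(|U_j|-1)/2\ge|U_j|/4$ tuples $t\ne t'$ have a label outside $X_j$ in $S_j\cup\{t,t'\}$. Put $S_{j+1}=S_j\cup\{t'\}$ and apply the claim to these tuples and labels. This gives $U_{j+1}$ and a label to add to $X_j$.

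Finally, add $n-s+1$ tuples of $U_s$ to $S_s$. This instance has $n$ tuples, and each added tuple has at least $s$ labels in it. Therefore $\tau(n)\ge s(n-s+1)\ge n(n-\nu(n))/4$. ∎

### A.3 Proof of Theorem 3(a)

For $F\subseteq\{0,1\}^k$, let $\partial F\subseteq\{0,1\}^{k-1}$ consist of the words obtained by deleting one letter from a word of $F$.

**Lemma 2.** *If $F$ has density $a$, then $\partial F$ has density at least $a+a(1-a)/\sqrt k$.*

*Proof.* The case $k=1$ is immediate. Let $k\ge2$ and $v=a(1-a)$. Write $F=0F_0\cup1F_1$, where $F_0$ and $F_1$ have densities $a\pm\delta$ in some order, with $\delta\ge0$.

Since $\partial F\supseteq F_0\cup F_1$, we are done if $\delta\ge v/\sqrt k$. Otherwise $\delta^2\le v/(4k)$. Since $\partial F\supseteq0\,\partial F_0\cup1\,\partial F_1$, induction gives density at least
$$a+\frac{v-\delta^2}{\sqrt{k-1}}\ \ge\ a+v\,\frac{1-1/(4k)}{\sqrt{k-1}}\ \ge\ a+\frac v{\sqrt k}.\qquad∎$$

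Fix $b\in\bigcup_wC(w)$. Let $F_k$ be the set of words $w$ of length $k$ with $b\notin C(w)$, and let $a_k$ be its density. Then $\partial F_k\subseteq F_{k-1}$. With $\eta=1/\sqrt q$, Lemma 2 gives
$$a_{k-1}\ge a_k+\eta\,a_k(1-a_k).$$
So the indices with $0<a_k<1$ are consecutive, and on them the odds $o_k=a_k/(1-a_k)$ satisfy $o_{k-1}\ge(1+\eta)o_k$.

The binary entropy satisfies $H(a_k)\le2\sqrt{a_k(1-a_k)}\le2\min(o_k,1/o_k)^{1/2}$. Summing two geometric series,
$$\sum_{k=1}^qH(a_k)\ \le\ \frac4{1-(1+\eta)^{-1/2}}\ \le\ 16\sqrt q.$$

For a uniformly random word $w$ of length $k$, the set $C(w)$ has entropy $k$. This is at most the sum over $b$ of the corresponding terms $H(a_k)$. Summing over $k$ gives $q^2/2\le16\sqrt q\,\left|\bigcup_wC(w)\right|$. ∎

### A.4 Proof of Theorem 3(b)

We may assume that $N$ is a sufficiently large power of two. Let $\Pi$ be the set of permutations of length at most $N$. We write $\|\cdot\|$ for the $\ell_1$ norm. We first represent words by vectors, then permutations by vectors, and finally turn these vectors into a code.

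**Lemma 3.** *There are a finite set $\Gamma$ of symbols, a map $\psi$ from binary words of length at most $N$ to $\mathbb N^\Gamma$, and $\lambda=O(\log^2N)$, with the following properties.*

1. *The empty word maps to $0$, single letters map to vectors of norm at most $\lambda$, and $\|\psi(uv)-\psi(u)-\psi(v)\|\le\lambda$ whenever $|uv|\le N$.*
2. *Each symbol other than $0$ and $1$ is defined as a repetition of one symbol at most $N$ times, or as a list of $O(\log N)$ symbols. For nonempty $u$, the support of $\psi(u)$ contains a symbol that expands to $u$. With each symbol, it contains those in its definition.*

*Proof.* We process all words simultaneously, in $\log N$ rounds of two steps each.

The first step replaces each maximal run of equal symbols by a repetition symbol. Adjacent symbols are now different.

For the second step, name the symbols that currently occur, in any word, by distinct strings of $3N$ bits. At each position, replace the name by the pair consisting of the first index where it differs from the name to its right, and its own bit at that index. Adjacent pairs are different. Write the pairs with $O(\log N)$ bits and repeat this once. All positions except the last two now have one of $O(\log N)$ colors, which we order, and adjacent colors differ.

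Cut before each position whose color is smaller than the colors of both neighbors, and replace each block by a list symbol. Between cuts the colors rise and then fall, so blocks have length $O(\log N)$. Cuts are not adjacent, so a sequence of length $m$ gives at most $\lceil m/2\rceil$ blocks.

After the last round, a nonempty word has become one symbol. Let $\psi(u)$ count the occurrences of each symbol in all $2\log N+1$ sequences derived from $u$. Property 2 and the first two parts of property 1 follow.

In either step, whether a block starts at position $i$ depends only on positions $i-1,\dots,i+3$. By induction, after $j$ steps the sequences for $u$, $v$ and $uv$ have the forms $PX$, $YS$ and $PZS$, with $|X|,|Y|,|Z|=O(j)$. Summing over $j$ completes property 1. ∎

It follows that $\|\psi(u)\|\le2\lambda|u|$, and that inserting or deleting a letter changes $\psi$ by at most $4\lambda$.

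**Lemma 4.** *There are an integer $\Lambda=O(\log^3N)$ and a map $\varphi:\Pi\to\mathbb R_{\ge0}^\Gamma$, zero on the empty permutation, with the following properties.*

1. *Inserting one entry changes $\varphi$ by at most $\Lambda$ in norm.*
2. *Each $\varphi(\pi)$ has at most $\Lambda N$ nonzero coordinates.*
3. *If $\Delta\subseteq\Gamma$, $|\Delta|\le N^4$ and $1\le h\le N$, then at most $2^{\Lambda h}$ permutations satisfy $\sum_{\gamma\notin\Delta}\varphi_\gamma(\pi)\le h$.*

*Proof.* Fix $\ell\in\{1,2,4,\dots,N\}$. For an integer $i$, consider the entries of $\pi$ in the window of positions $[i,i+2\ell)$, ignoring positions outside $\pi$. List them by increasing value, writing $0$ for an entry in $[i,i+\ell)$ and $1$ for any other. Call the result the *merge word* $m_i$.

Let $w_{\ell,r}(\pi)$ be the concatenation, from left to right, of the $m_i$ with $i\equiv r\pmod{2\ell}$. It has length $|\pi|$. Define
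$$\varphi(\pi)=\sum_\ell\frac1{2\ell}\sum_{r\bmod2\ell}\psi\big(w_{\ell,r}(\pi)\big).$$

*Property 1.* Let $\pi'$ arise from $\pi$ by an insertion at position $p$. Fix $\ell$, and represent the residues by $i\in(p-2\ell,p]$. For every integer $i$ write $w_{\ell,i}(\pi)=u_i\,m_i\,v_i$, where $u_i$ and $v_i$ come from the windows before and after window $i$. Then, for $i\in(p-2\ell,p]$,
$$w_{\ell,i}(\pi')=u_i\,m_i'\,v_{i-1},$$
because earlier windows are unchanged and later windows are shifted by one position.

The words $m_i$ and $m_i'$ differ by $O(1)$ insertions and deletions: one entry enters the window, at most one leaves, and at most one changes halves. By Lemma 3,
$$\big\|\psi(w_{\ell,i}(\pi'))-\psi(w_{\ell,i}(\pi))-\big(\psi(v_{i-1})-\psi(v_i)\big)\big\|=O(\lambda).$$
The differences $\psi(v_{i-1})-\psi(v_i)$ telescope to $\psi(v_{p-2\ell})-\psi(v_p)$. This vector has norm $O(\ell\lambda)$, since $v_{p-2\ell}=m_pv_p$. So each $\ell$ contributes $O(\lambda)$ to the change in $\varphi$, and the total is $O(\lambda\log N)$.

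*Property 2.* Likewise, $m_i$ and $m_{i+1}$ differ by $O(1)$ insertions and deletions. Hence $\|\psi(w_{\ell,r})-\psi(w_{\ell,r+1})\|=O(\lambda N/\ell)$. These vectors are integral, and each has norm $O(\lambda N)$. So the union of their supports over the $2\ell$ residues has size $O(\lambda N)$. Summing over $\ell$ gives $O(\lambda N\log N)$.

*Property 3.* The vector $\varphi(\pi)$ is the average of $\sum_\ell\psi(w_{\ell,r}(\pi))$ over $r\in(-N,N]$. Suppose that its mass outside $\Delta$ is at most $h$. Then for some $r\in(-N,0]$, the supports of the vectors $\psi(w_{\ell,r}(\pi))$ together contain at most $2h$ symbols outside $\Delta$.

For nonempty $\pi$, specify $r$, the definitions of these symbols, and for each $\ell$ a symbol that expands to $w_{\ell,r}(\pi)$. A reference to one of these symbols, or to a member of $\Delta$, takes $O(\log N)$ bits. So the description takes $O(h\log^2N)$ bits.

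This description determines $\pi$. The halves of a window at scale $\ell>1$ are windows at scale $\ell/2$. By induction, as in merge sort, the words $w_{\ell,r}(\pi)$ determine the relative order within each window whose start is congruent to $r$ modulo $2\ell$. The window $[r,r+2N)$ contains all of $\pi$. ∎

For a sign vector $\sigma\in\{-1,1\}^\Gamma$, define
$$f_\sigma(\pi)=\langle\sigma,\varphi(\pi)\rangle+\Lambda|\pi|.$$
By property 1, this function never decreases under insertions, and its values lie in $[0,2\Lambda N]$. So $\lfloor f_\sigma/\rho\rfloor$ can be stored monotonically, in unary, in at most $2\Lambda N/\rho$ bits.

**Lemma 5.** *Let $1\le h\le N$ be an integer, and put $\rho=h/(2\sqrt{\Lambda N})$. Suppose that $\Pi$ is partitioned into cells of size at most $2^{2\Lambda h}$. Then there are $30\Lambda h$ sign vectors such that refining the partition by their values $\lfloor f_\sigma/\rho\rfloor$ leaves cells of size at most $2^{\Lambda h}$.*

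*Proof.* Let $J=N^2$. For a sequence $\pi_0,\dots,\pi_J$, let $\Delta_j$ be the union of the supports of $\varphi(\pi_0),\dots,\varphi(\pi_{j-1})$. By property 2, $|\Delta_j|\le\Lambda N^3\le N^4$.

Call the sequence *spread* if it lies in one of the given cells and, for every $j\ge1$, the vector $\varphi(\pi_j)$ has mass greater than $h$ outside $\Delta_j$. By property 3, a spread sequence can be chosen greedily from any subset of a cell with more than $2^{\Lambda h}$ elements. It is therefore enough to ensure that no spread sequence lies in a single refined cell. The number of spread sequences is at most $|\Pi|\,2^{2\Lambda hJ}\le2^{3\Lambda hJ}$.

Fix a spread sequence and choose $\sigma$ uniformly at random. Condition on the signs in $\Delta_j$. They determine $f_\sigma(\pi_0),\dots,f_\sigma(\pi_{j-1})$, while $f_\sigma(\pi_j)$ is a constant plus
$$Z=\sum_{\gamma\notin\Delta_j}\sigma_\gamma\,\varphi_\gamma(\pi_j).$$
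By Cauchy–Schwarz and property 2, $\mathbb EZ^2\ge h^2/(\Lambda N)=4\rho^2$. Also $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge\rho]\ge3/16$. By symmetry, each of the events $Z\ge\rho$ and $Z\le-\rho$ has probability at least $3/32$.

An interval of length $\rho$ misses one of these two ranges. So the conditional probability that $\pi_j$ and $\pi_0$ receive the same rounded value is at most $29/32$. Hence the whole sequence receives one value with probability at most $(29/32)^J$.

For $30\Lambda h$ independent sign vectors, this probability becomes at most $(29/32)^{30\Lambda hJ}<2^{-4\Lambda hJ}$. A union bound completes the proof. ∎

Start with the single cell $\Pi$, whose size is at most $2^{2\Lambda N}$. Apply Lemma 5 for $h=N,N/2,\dots,1$, and store all the rounded values in unary. Each application costs at most
$$30\Lambda h\cdot\frac{2\Lambda N}{\rho}=120\,\Lambda^{5/2}N^{3/2}$$
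bits. The final cells have size at most $2^\Lambda$. Number the members of each cell with $\Lambda$ bits.

Now store $|\pi|$ in unary, and reserve an area of $\Lambda$ bits for each length $0,\dots,N$. Write the number of $\pi$ in the area for $|\pi|$, and fill all areas for smaller lengths. This is order preserving, because a permutation that properly contains $\pi$ is longer than $\pi$.

The resulting code determines the cell of $\pi$ and its number within the cell, so it is injective. Its length is $O(\Lambda^{5/2}N^{3/2}\log N)=O(N^{3/2}\log^9N)$. ∎

### A.5 Proof of Theorem 4

We treat each relation $R$ separately. Let $V$ be the set of values occurring in $R^I$. Form a sequence by listing $V$ in increasing order, followed by the tuples of $R^I$ in increasing order, one attribute after another. Replace the entries by their ranks, breaking ties from left to right. This gives a permutation $\pi_R(I)$ of length $O(n)$.

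If $I\subseteq I'$, then the sequence for $I$ is a subsequence of the sequence for $I'$. Hence $\pi_R(I')$ contains $\pi_R(I)$.

The pair $(V,\pi_R(I))$ determines $R^I$. Indeed, a position after the first $|V|$ holds the $j$-th value of $V$ exactly when its entry exceeds precisely $j$ of the first $|V|$ entries.

For each power of two $N\ge2$, fix a shortest monotone code $C_N$ for the permutations of length at most $N$, and let $B_N$ be its length. Such a code can be found by exhaustive search. Reserve an area of $B_N+1$ triples, built from $\lceil(B_N+1)^{1/3}\rceil$ IRIs that are used only for this $R$ and $N$. One triple is a marker, and the others stand for the bits of $C_N$.

Let $N\ge2$ be the least power of two with $N\ge|\pi_R(I)|$. The mapping outputs:

- the triple $(c,p_R,v)$ for each $v\in V$, where $c$ and $p_R$ are fixed IRIs;
- all triples of the areas for powers of two smaller than $N$;
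- the marker of area $N$ and the triples standing for $C_N(\pi_R(I))$.

If an insertion leaves $N$ unchanged, no triple is lost, because $C_N$ is monotone. If $N$ increases, the old area is filled. So the mapping is monotone. The decoder reads the schema, the set $V$ and the largest marker, and then inverts $C_N$. The bounds on $\tau$ and $\nu$ follow from Theorem 3(b) by summing over powers of two. ∎

### A.6 Proof of Theorem 5

Put $s=\lceil(n-\nu(n))/2\rceil$, so that (1) holds. Since $\nu(n)$ is finite, so is $\tau(n)$. A strictly increasing chain of legal instances has strictly increasing graphs, and therefore $\tau(n)\ge n$.

Identify $\mathbf D$ with the positive integers. For a permutation $\pi$ of length $k$ and a set $X=\{x_1<\dots<x_{2k}\}$, let $I(\pi,X)$ be the legal instance whose $i$-th tuple is $t_i=(x_i,x_{k+\pi(i)})$.

**Lemma 6.** *There is an infinite set $D_0\subseteq\mathbf D$ with the following property. For each nonempty $\pi$ of length $k\le s$, there are sets $G(\pi)$ and $L(\pi,1),\dots,L(\pi,k)$, mentioning no element of $D_0$, such that for all $2k$-sets $X\subseteq D_0$,*
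$$\mathcal M(I(\pi,X))=G(\pi)\ \cup\ \{(x,p,t_i.A):1\le i\le k,\ (x,p,A)\in L(\pi,i)\}.\tag{2}$$
*Moreover, $|L(\pi,i)|\le2\tau(n)/n$. If $|\pi'|\le s$ and an occurrence of $\pi$ in $\pi'$ sends position $i$ to $i'$, then $G(\pi)\subseteq G(\pi')$ and $L(\pi,i)\subseteq L(\pi',i')$.*

*Proof.* Enumerate the new terms of $\mathcal M(I(\pi,X))$ as $e_1(\pi,X),e_2(\pi,X),\dots$. There are fewer than $n$ of them. By passing to an infinite subset finitely many times, we arrange that the following hold on $D_0$ for every $\pi$ of length $k\le s$.

(i) The graph is independent of $X$ once its values are replaced by their positions in $X$ and its new terms by their indices. There are finitely many possible results, so this follows from Ramsey's theorem [12].

(ii) No $e_j(\pi,X)$ lies in $D_0$. For each $i\le2k+1$, color a $(2k+1)$-set $Y$ by whether its $i$-th element $y$ is a new term of $\mathcal M(I(\pi,Y\setminus\{y\}))$. An infinite homogeneous set cannot have the color "yes". Indeed, the other $2k$ elements can be fixed so as to leave $n$ choices for $y$.

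(iii) For each $j$ there is a set $K\subseteq\{1,\dots,2k\}$ such that $e_j(\pi,X)=e_j(\pi,Y)$ exactly when $X$ and $Y$ agree at all positions in $K$. This is the Erdős–Rado theorem [11], which gives such a $K$ and an infinite subset for every function on the $2k$-subsets of an infinite set of integers.

Fix a position $i$ of $\pi$. Replace its entry by an increasing run of $n-k+1$ entries with consecutive values, and realize the resulting permutation as an instance $I^+$ over $D_0$. This instance has $n$ tuples. It contains $n-k+1$ instances $I(\pi,X)$, whose $i$-th tuples have pairwise disjoint values.

Suppose that some $K$ in (iii) is nonempty. Choose $i$ so that $t_i$ uses a position in $K$. The subinstances above then give $n-k+1$ distinct terms of $\mathcal M(I^+)$, all new by (ii). This contradicts (1).

So every $e_j(\pi,X)$ is independent of $X$. Since values occur only as objects, (i) now gives (2). The instance $I^+$ shows that $(n-k+1)|L(\pi,i)|\le\tau(n)$, and (1) gives the stated bound. The inclusions follow from monotonicity. ∎

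Let $m\ge1$ be any integer that bounds all the numbers $|L(\pi,i)|$. We prove that
$$\tau(n)\ \ge\ 2^{-11}s^{3/2}/\sqrt m.\tag{3}$$
Put $q=\lfloor s/(8m)\rfloor$. If $q=0$, then (3) follows from $\tau(n)\ge s$. So assume $q\ge1$, in which case $q\ge s/(16m)$.

Let $W(\pi)=|G(\pi)|+\sum_i|L(\pi,i)|$. This is the number of triples in (2), so $W(\pi)\le\tau(n)$.

We maintain a permutation $\pi$ with a distinguished position $i$, starting with the permutation of length one. For a nonempty word $w$ of length at most $2q$, let $\pi[w]$ be obtained by replacing entry $i$ with a copy of $\beta(w)$ that has consecutive positions and consecutive values. Call the positions of this copy *inner* and all others *outer*. We identify the outer positions with the corresponding positions of $\pi$.

We perform $2m$ rounds, each replacing $\pi$ by some $\pi[w]$. All lengths considered are at most $1+2m(4q-1)\le s$, so Lemma 6 applies. Any inner position, together with the outer positions, forms an occurrence of $\pi$. Hence $W(\pi[w])\ge W(\pi)$, and $L(\pi[w],i')\supseteq L(\pi,i)$ for every inner $i'$. In each round there are two cases.

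**Case 1.** For some $w$ and some inner $i'$, the last inclusion is strict. Continue with $\pi[w]$ and $i'$.

**Case 2.** We have $L(\pi[w],i')=L(\pi,i)$ for all $w$ and all inner $i'$. Let $C$ send the empty word to $\emptyset$, and for nonempty $w$ define the disjoint union
$$C(w)=\big(G(\pi[w])\setminus G(\pi)\big)\ \sqcup\ \{(j,y):j\text{ outer},\ y\in L(\pi[w],j)\setminus L(\pi,j)\}.$$
By Lemma 6, $C$ is order preserving.

It is also injective on each length. Suppose that $|w|=|w'|$ and $C(w)=C(w')$, and realize $\pi[w]$ and $\pi[w']$ on the same set $X$. The two instances have the same outer tuples. Their inner tuples use the same values in each column, and all carry the set $L(\pi,i)$. By (2), the two graphs are equal. Information preservation gives $w=w'$.

The word $w^*=(01)^q$ contains every word of length at most $q$. By Theorem 3(a), $|C(w^*)|\ge q^{3/2}/32$. Continue with $\pi[w^*]$ and any inner position. This increases $W$ by at least $q^{3/2}/32$.

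The set $L(\pi,i)$ never shrinks, and it grows in Case 1. So Case 1 occurs at most $m$ times, and Case 2 occurs at least $m$ times. Thus $\tau(n)\ge mq^{3/2}/32$, which gives (3).

Taking $m=\lfloor2\tau(n)/n\rfloor$ in (3) yields $\tau(n)^{3/2}\ge2^{-23/2}s^{3/2}\sqrt n$. Hence
$$\tau(n)\ \ge\ 2^{-8}s\,n^{1/3}\ \ge\ 2^{-9}n^{1/3}(n-\nu(n)).$$
If every value occurs in at most $d$ triples, take $m=2d$ in (3) to obtain the second bound. ∎
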